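# The Rate of Convergence toward the ε-Efficient Set of an MOP for Almost Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schütze, Coello Coello and Talbi gave an archiver that converges to the set of ε-efficient solutions of a multi-objective optimization problem. We study its Hausdorff error in parameter space after $N$ uniform random samples, for $k$ objectives on $[0,1]^n$, $n\ge2$, and for almost every tolerance ε. For $C^1$ problems the worst case is $N^{-1/n^2}$ up to logarithms, and no adaptive algorithm using values and gradients has a better exponent. For sufficiently smooth problems the error has order $(\log N/N)^{1/n}$. The number of derivatives needed to guarantee this rate is exactly $n$ for one objective and exactly $2n-1$ for two. In general it is $(1+O(n^{-1/2}))\,n\min\{k,n\}$.

**Key-words:** multi-objective optimization, ε-efficient solutions, stochastic search, rate of convergence, lower bounds, Sard's theorem.

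## 1 Introduction

The notion of an ε-efficient solution of a multi-objective optimization problem (MOP) goes back to Loridan [6]. Schütze, Coello Coello and Talbi [10] proposed to approximate a whole set $P_{Q,\epsilon}$ of such solutions by stochastic search. They proved convergence in the Hausdorff distance under nondegeneracy assumptions, without a rate. Archivers of finite size followed ([11], [12]). The error bound of [11] involves the distance between the images of the solution sets for two nearby tolerances, which is not estimated there in general. Rates for the optimal value of one Lipschitz function are well known (e.g., [7], [8]), but they do not locate the nearly optimal points. We know of no earlier rate for $P_{Q,\epsilon}$ that is free of nondegeneracy assumptions.

This paper asks how far the convergence theorem of [10] can be made quantitative. A single tolerance may be degenerate [10, Example 3.8], so we fix the problem and consider almost every ε. The domain is a cube of dimension $n\ge2$, and the generator is uniform random search. We obtain two results.

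* For Lipschitz objectives the error is at most $N^{-1/n^2}$ up to logarithms. This is attained by a problem of class $C^{n-1}$. On the class $C^1$ used in [10], no algorithm that evaluates $F$ and $DF$ can guarantee a better exponent.
* The error has order $(\log N/N)^{1/n}$ if the objectives have $\min\{k,n+2\}(n-1)+1$ continuous derivatives. This number is optimal for $k\le2$, and asymptotically optimal as $n\to\infty$, uniformly in $k$. In particular, there are bi-objective problems of class $C^{2n-2}$ on which the archiver loses a power of $N$ for an open set of tolerances.

The bound for smooth problems rests on Sard's theorem [9]. The closest results we know are the Sard theorems for marginal functions in [1] and the generic continuity of tame set-valued maps in [2]. Our examples use functions of the type introduced by Whitney [13]. Combining Cantor sets to fill an interval with critical values is a known device (see [4], and [3] for distance functions), and so is hiding a small bump from an algorithm [8]. The main new construction is a Pareto front made of crossing Cantor families of ridges. It shows that, for fixed $k$ and large $n$, each objective raises the required smoothness by about $n$.

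Section 2 collects the background. Section 3 proves the upper bounds, Section 4 constructs three examples that give the lower bounds, and Section 5 concludes.

## 2 Background

Throughout, $n\ge2$, $Q=[0,1]^n$, and we consider
$$\min_{x\in Q}F(x),\qquad F=(f_1,\dots,f_k):Q\to\mathbb R^k. \tag{MOP}$$
All norms are maximum norms, $\mathbf 1=(1,\dots,1)$, and the inequalities $\le$ and $<$ between vectors hold in every component. A subscript $J$ selects the components in $J$. Tolerances ε lie in $(0,\infty)^k$, and "almost every" refers to Lebesgue measure.

We write $F\in C^r$ if $F$ extends to a $C^r$ map near $Q$. For an integer $R\ge2$, the class $C^{R-}$ consists of the $C^{R-1}$ maps whose derivatives of order $R-1$ are Hölder continuous with every exponent below one.

**Definition 2.1 ([10])**

(a) $y\prec_{-\epsilon}x$ means that $F(y)+\epsilon\le F(x)$ and $F(y)+\epsilon\ne F(x)$.

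(b) $P_{Q,\epsilon}$ is the set of $x\in Q$ for which no $y\in Q$ satisfies $y\prec_{-\epsilon}x$.

(c) $\operatorname{dist}(B,A)=\sup_{u\in B}\inf_{v\in A}\|u-v\|$, and $d_H(A,B)=\max\{\operatorname{dist}(A,B),\operatorname{dist}(B,A)\}$.

**Algorithm 1** (random search with the archiver of [10]). Start with $A_0=\emptyset$. For $N=1,2,\dots$, draw $X_N$ uniformly from $Q$, independently of the past, and set
$$A_N=\{x\in A_{N-1}\cup\{X_N\}:\ y\not\prec_{-\epsilon}x\text{ for all }y\in A_{N-1}\cup\{X_N\}\}.$$

Since $\prec_{-\epsilon}$ is a strict partial order, $A_N$ consists of the points of $S_N=\{X_1,\dots,X_N\}$ that are not $-\epsilon$-dominated by any point of $S_N$. We study the error
$$E_N=d_H(P_{Q,\epsilon},A_N).$$
A statement holds *eventually* if, with probability one, it holds for all large $N$. Constants $C,c>0$ may depend on $F$ and ε and may change from line to line.

**Theorem 2.2 (Sard [9])** Let $G$ be a $C^r$ map from a $p$-dimensional $C^r$ manifold to $\mathbb R^k$, where $r\ge\max\{1,p-k+1\}$. Then the image of the set where $DG$ is not surjective has measure zero.

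**Lemma 2.3**

(a) There is a constant $C_n$ such that, eventually, every axis-parallel box in $Q$ of volume at least $C_n\log N/N$ meets $S_N$. In particular, $\operatorname{dist}(Q,S_N)\le(C_n\log N/N)^{1/n}$ eventually.

(b) Every fixed cube in $Q$ eventually contains a cube of side $c(\log N/N)^{1/n}$ that misses $S_N$.

*Proof:* (a) Choose an integer $q$ with $4\log N/N\le2^{-q}<8\log N/N$. There are at most $(q+1)^n2^q$ dyadic boxes of volume $2^{-q}$, and each misses $S_N$ with probability at most $N^{-4}$. By the Borel–Cantelli lemma, eventually all of them meet $S_N$. Every box of volume at least $4^n2^{-q}$ contains one of them.

(b) Almost surely, the largest empty subcube left by $M$ uniform points in a cube has relative volume $(1+o(1))\log M/M$ [5]. Apply this to the samples that fall into the given cube. ∎

## 3 The Rate of Convergence

We first reduce the error to a deterministic quantity, and then estimate it for Lipschitz problems and for smooth problems.

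**Definition 3.1** Let
$$g(x)=g_\epsilon(x)=\max_{y\in Q}\ \min_{i}\ \big(f_i(x)-f_i(y)-\epsilon_i\big),\qquad x\in Q,$$
and for $0<\eta\le\min_i\epsilon_i$ let
$$\omega(\eta)=\operatorname{dist}\big(\{g\le\eta\},\{g\le-\eta\}\big).$$

Pareto points satisfy $g\le-\min_i\epsilon_i$, so both sets are nonempty. The function ω is nondecreasing, and
$$\{g<0\}\subset P_{Q,\epsilon}\subset\{g\le0\}. \tag{1}$$

**Lemma 3.2** Let $F$ be Lipschitz with constant $L>0$, and let $\tau=\operatorname{dist}(Q,S_N)$ satisfy $2L\tau\le\min_i\epsilon_i$. Then $E_N\le\tau+\omega(2L\tau)$.

*Proof:* If $g(x)>L\tau$, then a sample within τ of a maximizer $y$ in Definition 3.1 $-\epsilon$-dominates $x$. Hence $A_N\subset\{g\le L\tau\}$, and (1) gives $\operatorname{dist}(A_N,P_{Q,\epsilon})\le\omega(2L\tau)$.

Conversely, every point of $P_{Q,\epsilon}$ is within $\omega(2L\tau)$ of a point where $g\le-2L\tau$. Since $g$ is $L$-Lipschitz, a sample within τ of the latter point has $g<0$, and so belongs to $A_N$. ∎

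**Theorem 3.3** Let $F$ be Lipschitz. For almost every ε, we have $\omega(\eta)\le C\eta^{1/n}\log^{2/n}(1/\eta)$ for small η, and eventually
$$E_N\le N^{-1/n^2}\log^2N.$$

*Proof:* Put $\eta_j=2^{-jn}j^{-2}$. For a closed dyadic cube $D\subset Q$ let $m_D(\epsilon)=\min_Dg_\epsilon$. This function is continuous, and $m_D(\epsilon+t\mathbf 1)=m_D(\epsilon)-t$.

Consider the tolerances for which $|m_D|\le\eta_j$ for some $D$ of side $2^{-j}$. On each line $t\mapsto\epsilon+t\mathbf 1$, they occupy a set of parameters of measure at most $2j^{-2}$. By the Borel–Cantelli lemma and Fubini's theorem, almost every ε is of this kind for only finitely many $j$.

For all larger $j$, each dyadic cube of side $2^{-j}$ that meets $\{g\le\eta_j\}$ also meets $\{g\le-\eta_j\}$. Thus $\omega(\eta_j)\le2^{-j}$, and the bound on ω follows by monotonicity. Lemmas 2.3 and 3.2 now give $E_N\le CN^{-1/n^2}(\log N)^{1/n^2+2/n}$ eventually, and $1/n^2+2/n<2$. ∎

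For smooth problems we use a transversality condition. For $y\in Q$, let $V(y)$ be the tangent space of the relatively open face of $Q$ that contains $y$. It is spanned by the coordinate directions $a$ with $0<y_a<1$.

**Definition 3.4** Let $F\in C^1$, let $g(x)=0$, and put $z=F(x)-\epsilon$. The maximizers in Definition 3.1 then form the compact set $Y=\{y\in Q:F(y)\le z\}$. For $y\in Y$ let
$$J(y)=\{i:f_i(y)=z_i\}\ne\emptyset,\qquad T(y)=\{w\in\mathbb R^k:\ w_{J(y)}\in DF_{J(y)}(y)V(y)\}.$$
The tolerance ε is *regular* if, for every $x\in Q$ with $g(x)=0$,
$$DF(x)V(x)+\bigcap_{y\in Y}T(y)=\mathbb R^k. \tag{2}$$

**Lemma 3.5** If ε is regular, then $\omega(\eta)\le C\eta$ for small η.

*Proof:* Let $g(x_0)=0$. By (2), there are $v\in V(x_0)$ and $w\in\bigcap_{y\in Y}T(y)$ with $w-DF(x_0)v=\mathbf 1$. For $y\in Y$ choose $u_y\in V(y)$ with $DF_{J(y)}(y)u_y=w_{J(y)}$.

Let $x\in Q$ be near $x_0$, let $y'\in Q$ be near $y$, and let $t\ge0$ be small. Then $x+tv$ and $y'-tu_y$ lie in $Q$. For $i\in J(y)$, continuity of $DF$ gives
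$$f_i(x)-f_i(y'-tu_y)\ge f_i(x+tv)-f_i(y')+t/2.$$
For $i\notin J(y)$ we have
$$f_i(x)-f_i(y'-tu_y)-\epsilon_i\ge g(x+tv)+t/2,$$
because the left side is close to $z_i-f_i(y)>0$ and the right side is close to zero.

Finitely many of these neighborhoods of points $y$ cover $Y$. For $x$ near $x_0$ and small $t$, a maximizer $y'$ for $g(x+tv)$ lies in one of them. Using $y'-tu_y$ in the definition of $g(x)$, we get
$$g(x)\ge g(x+tv)+t/2.$$

Finitely many neighborhoods of such points $x_0$ cover $\{g=0\}$, and hence cover $\{|g|\le\eta\}$ for small η. A step with $t=4\eta$ leads from any point of this set into $\{g\le-\eta\}$. ∎

**Lemma 3.6** Let $\kappa=\min\{k,n+2\}$ and $r=\kappa(n-1)+1$. If $F\in C^r$, then almost every ε is regular.

*Proof:* Suppose that (2) fails at $x$, and write $X=DF(x)V(x)$. Choose $y_1,\dots,y_m\in Y$, with $m\ge1$ minimal, such that
$$X+T\ne\mathbb R^k,\qquad T=T(y_1)\cap\dots\cap T(y_m).$$
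Put $J_j=J(y_j)$ and $c_j=\operatorname{codim}T(y_j)$. The rank of $DF_{J_j}(y_j)$ on $V(y_j)$ is $\varrho_j=|J_j|-c_j$.

By minimality, the successive intersections of the spaces $T(y_j)$ decrease strictly, in whatever order they are taken. Therefore
$$c_j\ge1,\qquad k\ge\operatorname{codim}T\ge m-1+c_j\qquad\text{for all }j. \tag{3}$$
An intersection of $m-1$ of these spaces has codimension at least $m-1$ and, together with $X$, spans $\mathbb R^k$. Hence $m\le n+1$. We show that each of the following three cases accounts for a null set of tolerances. Note that $r\ge n$.

*Case 1: every $J_j$ is a singleton.* Let $J=\bigcup_jJ_j$, so that $T=\{w:w_J=0\}$. If $J_j=\{i\}$, then $y_j$ is a local minimizer of $f_i$ on $Q$. Otherwise some nearby $y$ would satisfy $F(y)<z$, contrary to $g(x)=0$. A function on $Q$ has only countably many local minimum values, so $z_J$ lies in a countable set that depends only on $F$.

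The condition $X+T\ne\mathbb R^k$ says that $F_J(x)$ is a critical value of $F_J$ on an open face of $Q$. By Theorem 2.2, $\epsilon_J=F_J(x)-z_J$ lies in a null subset of $\mathbb R^J$.

*Case 2: $m=k$.* By (3), the spaces $T(y_j)$ are hyperplanes with linearly independent normals $\lambda^j$. Let $Z$ be the set of all $z'\in\mathbb R^k$ for which no $y\in Q$ satisfies $F(y)<z'$. Then $z\in Z$.

Suppose that $w=w'+a\mathbf 1$ with $w'\in T(y_j)$ and $a>0$. Choose $u\in V(y_j)$ with $DF_{J_j}(y_j)u=w'_{J_j}$. For any remainder $o(t)$ and small $t>0$,
$$F(y_j+tu)<z+tw+o(t). \tag{4}$$
Taking $w=0$ shows that $\mathbf 1\notin T(y_j)$, so we may normalize $\lambda^j\cdot\mathbf 1=1$. Now (4) shows that every limit $w$ of directions $(z'-z)/\|z'-z\|$, with $z'\in Z$ and $z'\to z$, satisfies $\lambda^j\cdot w\le0$ for all $j$.

By linear independence, $\sum_j\lambda^j$ is strictly negative on the compact set of these limits. The same holds for a nearby rational vector. Thus $z$ is a strict local maximizer on $Z$ of a rational linear functional, and there are only countably many such points. Since $X\ne\mathbb R^k$, Theorem 2.2 again places $\epsilon=F(x)-z$ in a null set.

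*Case 3: $m<k$, and $|J_j|\ge2$ for some $j$.* Here $m\le\kappa-1$, and (3) gives
$$\operatorname{codim}T+\sum_j\varrho_j\ge m+1. \tag{5}$$
Consider the system of equations $F_{J_j}(y_j)=z_{J_j}$, $j=1,\dots,m$. Its unknowns are $z\in\mathbb R^k$ and the points $y_j$, each ranging over its open face. Select a maximal subset of the scalar equations whose differentials are independent at our solution. The solutions of the selected equations at which these differentials remain independent form a $C^r$ manifold $\mathcal M$. Only finitely many manifolds arise in this way, since each is determined by the faces, the sets $J_j$ and the selection.

At our solution, the tangent space of $\mathcal M$ is the kernel of the full linearized system. This kernel projects onto $T$ in the variable $z$, with fibers of dimension $\sum_j(\dim V(y_j)-\varrho_j)$.

Define $G=F(x)-z$ on the product of the open face of $x$ with $\mathcal M$. At our point, $DG$ has image $X+T\ne\mathbb R^k$, so ε is a critical value of $G$. By (5), the dimension $p$ of the product satisfies
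$$p-k+1\le n+1+mn-\operatorname{codim}T-\sum_j\varrho_j\le n+m(n-1)\le r.$$
Theorem 2.2 completes the proof. ∎

**Theorem 3.7** Let $F\in C^r$ with $r=\min\{k,n+2\}(n-1)+1$. For almost every ε, eventually
$$c\,(\log N/N)^{1/n}\le E_N\le C\,(\log N/N)^{1/n}.$$

*Proof:* The upper bound follows from Lemmas 2.3(a), 3.2, 3.5 and 3.6. For the lower bound, apply Lemma 2.3(b) to a cube contained in $\{g<0\}$. ∎

**Remark 3.8** (a) Lemma 3.2 is deterministic. For any other generator it gives corresponding upper bounds in terms of $\operatorname{dist}(Q,S_N)$.

(b) By (1), the term $\operatorname{dist}(F(P_{Q,\epsilon+2\Delta\mathbf 1}),F(P_{Q,\epsilon}))$ in [11, Theorem 3.2] is at most $L\omega(2\Delta)$ for small Δ. Our estimates of ω therefore also apply to that error bound.

## 4 Examples

All three examples are built from one family of functions. Fix integers $R\ge2$ and $1\le d\le R$, and put
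$$b=2^R,\qquad h=\frac{2^d-1}{b-1}\le1.$$
A *word* $w=a_1a_2\dots$, finite or infinite, has letters in $\{0,\dots,2^d-1\}$ and value $[w]=\sum_ia_ib^{-i}$. For a finite word, $|w|$ is its length and $a(w)$ its last letter. Let $\mathcal C$ be the set of values of the infinite words.

To each word $w$ of length $l$ we attach a closed cube $Q_w\subset\mathbb R^d$ of side $2^{-l}/(l+1)$. The empty word receives $[0,1]^d$. Given $Q_w$, divide it into $2^d$ equal cells, one for each letter $a$, and let $Q_{wa}$ be concentric with its cell.

For $|w|=l\ge1$, the margin between $Q_w$ and the boundary of its cell is $2^{-l-1}/(l(l+1))$. We can therefore choose smooth functions $\chi_w:\mathbb R^d\to[0,1]$, equal to one on $Q_w$ and supported in the open cell, whose derivatives of order $q$ are $O((2^ll^2)^q)$. Summing over the nonempty finite words, define
$$\varphi=\sum_wa(w)\,b^{-|w|}\chi_w,\qquad \psi=h-\sum_w\big(2^d-1-a(w)\big)\,b^{-|w|}\chi_w,$$
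$$\tilde\varphi=\sum_wa(w)\,b^{-|w|}\,(7\chi_w-6\chi_w^2).$$

**Lemma 4.1** The functions $\varphi,\psi,\tilde\varphi$ belong to $C^{R-}$. Moreover:

(a) For every $y\in\mathbb R^d$ there is a $\theta\in\mathcal C$ with $\varphi(y)\le\theta\le\psi(y)$.

(b) If $|w|=l$, then $[w]\le\varphi\le\psi\le[w]+hb^{-l}$ on $Q_w$.

(c) If $|w|=l\ge1$, then $\|\nabla\tilde\varphi\|\le Cb^{-l}2^ll^2$ on $Q_w$, and $\tilde\varphi$ takes on $Q_w$ every value between $[w]$ and $[w]+2^db^{-l-1}$.

*Proof:* The terms with $|w|=l$ have disjoint supports, so their sum has $C^q$ norm $O(2^{-Rl}(2^ll^2)^q)$. By interpolation this also holds for the Hölder norms of non-integer order $q$. These bounds are summable over $l$ when $q<R$.

The words $w$ with $\chi_w(y)>0$ are prefixes of a single infinite word. Its value θ satisfies (a).

On $Q_w$, the bumps of length at most $l$ equal one for the prefixes of $w$ and zero otherwise. This gives (b) and the gradient bound. Finally, $\tilde\varphi=[w]$ on $\partial Q_w$. At a point where $\chi_{wa}=1/2$ for $a=2^d-1$, it equals $[w]+2(2^d-1)b^{-l-1}$. The intermediate value theorem completes (c). ∎

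For the first two examples take $d=R=n$ and $\Phi(x)=\varphi(2x-\mathbf 1)$. This function has values in $[0,1]$ and vanishes outside $[1/2,1]^n$. The values of the words of length $l$ are all the multiples of $b^{-l}$ in $[0,1)$. Applying Lemma 4.1(b) with the least $l$ such that $3b^{-l}\le\mu$, we obtain the following property, with a constant $c_1>0$ depending only on $n$.

**(W)** If $0<\mu\le1/2$ and $0\le t\le1-\mu$, then $t<\Phi<t+\mu$ on some cube in $[1/2,1]^n$ of side
$$\rho(\mu)=c_1\mu^{1/n}/\log(1/\mu).$$

Both examples have the form $F=(f,\dots,f)$. With $\bar\epsilon=\max_i\epsilon_i$, inclusion (1) then reads
$$\{f<\min f+\bar\epsilon\}\subset P_{Q,\epsilon}\subset\{f\le\min f+\bar\epsilon\}. \tag{6}$$

### 4.1 Example 1

The first example shows that the exponent in Theorem 3.3 is attained.

**Theorem 4.2** For every $k\ge1$ there is an $F\in C^{n-}$ such that, for every ε with $1<\bar\epsilon<2$, eventually
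$$E_N\ge N^{-1/n^2}/\log^2N.$$

*Proof:* Let π be smooth and nondecreasing, with $\pi(t)=t$ for $t\le1/2$ and $\pi(t)=1$ for $t\ge1$. Put $f(x)=\pi(x_1+\dots+x_n)+\Phi(x)$, so that $\min f=0$.

Let $\mu_N=(N\log^2N)^{-1/n}$. For large $N$, the probability of $f(X_N)\le\mu_N$ is at most $\mu_N^n$, which is summable. Since $\mu_N$ decreases to zero and all $f(X_i)$ are almost surely positive, eventually $\min_{S_N}f>\mu_N$. Then $A_N$ contains every sample with $f<\bar\epsilon+\mu_N$.

By (W), we have $\bar\epsilon<f<\bar\epsilon+\mu_N$ on a cube of side $\rho(\mu_N)$. By (6), this cube misses $P_{Q,\epsilon}$. The concentric cube of half the side has volume $N^{-1/n-o(1)}$, so it eventually contains a sample by Lemma 2.3(a). That sample belongs to $A_N$. Hence $E_N\ge\rho(\mu_N)/4$, which exceeds the stated bound for large $N$. ∎

**Remark 4.3** For $k\ge2$ and almost every ε, this example satisfies assumptions (A1)–(A3) of [10, 11]. The origin is the only weak Pareto point. We have $\{g\le0\}=\overline{P_{Q,\epsilon}}$ by Theorem 3.3. The set $\mathcal B$ of (A3) is empty unless all $\epsilon_i$ coincide. The example does not satisfy the further hypothesis of [10, Lemma 3.6(b)], which excludes critical points on $\partial P_{Q,\epsilon}$.

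### 4.2 Example 2

Next we show that neither another generator nor another archiver helps on the class $C^1$. By an *algorithm* we mean a procedure that knows ε and evaluates $F$ and $DF$ at adaptively chosen points of $Q$. After $N$ evaluations it returns a nonempty compact set $\hat A_N\subset Q$, which need not consist of evaluated points. Its choices are jointly measurable functions of ε, a random seed and the answers received.

**Theorem 4.4** For every $k\ge1$ and every algorithm there is an $F\in C^1$ with the following property. For almost every ε with $1/4<\bar\epsilon<1$, with probability one,
$$d_H(P_{Q,\epsilon},\hat A_N)\ge N^{-1/n^2}/\log^2N\qquad\text{for infinitely many }N.$$

*Proof:* We choose $f$ at random. Let $D_0=[0,1/4]^n$. For $j\ge1$, divide $D_{j-1}$ into $M_j^n$ equal cells, where $M_j$ is a large multiple of $2^j$, and select one cell uniformly. Let $D_j$ be the concentric cube of half the side of this cell, and let $s_j$ be the side of $D_j$.

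Take a smooth function $\zeta_j$ with values in $[0,1]$, equal to one on $D_j$ and supported in the open cell, such that $\|\nabla\zeta_j\|\le C/s_j$. With independent uniform variables $\xi_j\in[0,1]$, put
$$f=\Phi-\sum_{j\ge1}\xi_j2^{-j}s_j\zeta_j.$$
Then $f\in C^1$, and $\min f=-\sum_j\xi_j2^{-j}s_j\in[-1/4,0]$.

Let $N_j=2^{-j}M_j^n$ and $\mu_j=4^{-j}s_j$. Since $s_j=s_{j-1}/(2M_j)$, the product $\mu_jN_j^{1/n}$ does not depend on $M_j$. We can thus choose the $M_j$ successively so that $N_j\to\infty$ and
$$\rho(\mu_j)/4\ge N_j^{-1/n^2}/\log^2N_j.$$

Fix ε. Let $A'_j$ be the output after $N_j$ evaluations when the algorithm is run, with the same seed, on the function whose series stops at the term $j-1$. This run is independent of the $j$th cell. With probability at least $1-2^{-j}$ it avoids the interior of that cell, and then $\hat A_{N_j}=A'_j$.

Now condition on everything except $\xi_j$. This fixes $A'_j$. Two values of $\xi_j$ that differ by at least $2^{-j}$ give levels $\min f+\bar\epsilon\in(0,1)$ that differ by at least $\mu_j$. By (W) and (6), the two sets $P_{Q,\epsilon}$ are then at Hausdorff distance at least $\rho(\mu_j)/2$. Hence the probability of $d_H(P_{Q,\epsilon},A'_j)<\rho(\mu_j)/4$ is at most $2^{-j}$.

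By the Borel–Cantelli lemma, the asserted inequality almost surely holds at $N=N_j$ for all large $j$. By Fubini's theorem, almost every $f$ has the required property. ∎

### 4.3 Example 3

The last example shows how much of the smoothness in Theorem 3.7 is needed.

**Theorem 4.5** Let $p_1,\dots,p_m$ be positive integers, $m\ge1$, with $K=\sum_i(p_i+1)\le\min\{k,n\}$, and put
$$R=n+1+\sum_{i=1}^m\big(p_i(n-p_i)-1\big).$$
There are a map $F:Q\to\mathbb R^k$ of class $C^{R-}$ and a nonempty open set of tolerances such that, for each ε in this set, eventually
$$E_N\ge N^{-1/(n+1/2)}.$$

The Pareto front will consist of Cantor families of ridges, which enclose small nondominated pits. Another part of $Q$ is mapped onto a stack of parallel hyperplanes. For every ε in an open set and at every small scale, one of the shifted hyperplanes just cuts the tip of a pit. This produces a sliver of $P_{Q,\epsilon}$ that is too thin to be sampled.

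*Proof:* We have $R\ge2n-1\ge3$. Put $b=2^R$, and assume first that $k=K$.

*Step 1: the problem.* Split $\{1,\dots,K\}$ into consecutive blocks of sizes $p_1+1,\dots,p_m+1$. Let Λ be the set of indices that are not the last of their block. For $j\in\Lambda$, let $I_j$ be the block containing $j$, and put
$$d_j=n+2-|I_j|,\qquad \sigma_j(z)=\sum_{i\in I_j\setminus\{j\}}z_i.$$
Put also $d_0=n+1-K\ge1$. Then $d_0+\sum_{j\in\Lambda}d_j=R$.

For $j\in\Lambda$, let $\varphi_j,\psi_j,\mathcal C_j,h_j$ be the objects of Lemma 4.1 in dimension $d_j$. The number $h_j$ is below $1/2$ and depends only on the block. Let $\tilde\varphi$ be taken in dimension $d_0$. Define the weights
$$\gamma_j=\prod_{i\in\Lambda,\ i<j}2^{d_i}\quad(j\in\Lambda),\qquad\gamma_0=2^{R-d_0}.$$
Every integer in $[0,b)$ has the form $\sum_{j\in\Lambda\cup\{0\}}\gamma_ja_j$ with integers $0\le a_j<2^{d_j}$. Finally, let
$$\nu(z)=\sum_{i=1}^Kz_i+\sum_{j\in\Lambda}\gamma_jz_j.$$

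We define maps $\Gamma_j:\mathbb R^n\to\mathbb R^K$ as follows. For $j\in\Lambda$ and $(s,y)\in\mathbb R^{|I_j|-2}\times\mathbb R^{d_j}$, let $\Gamma_j(s,y)$ be the vector $z$ with
$$z_j=\psi_j(y),\qquad z_{(I_j\cap\Lambda)\setminus\{j\}}=s,\qquad\sigma_j(z)=-\varphi_j(y),\qquad z_i=-H\ \ (i\notin I_j),$$
where $H=K+2$. For $(s,y)\in\mathbb R^{K-1}\times\mathbb R^{d_0}$, let $\Gamma_0(s,y)$ be the vector $z$ with
$$(z_1,\dots,z_{K-1})=s,\qquad\nu(z)=-\gamma_0\tilde\varphi(y).$$

Choose disjoint cubes $D_j\subset Q$, $j\in\Lambda\cup\{0\}$, and identify each with $[-2H,2H]^n$ by a translation and a dilation. Let ζ be a smooth cutoff with values in $[0,1]$, equal to one on $[-H,H]^n$ and supported in $(-2H,2H)^n$. Choose $M$ larger than $H+\|\Gamma_j\|$ throughout $[-2H,2H]^n$, for all $j$. Set
$$F=\begin{cases}M\mathbf 1+\zeta\Gamma_0&\text{on }D_0,\\ (1-\zeta)M\mathbf 1+\zeta\Gamma_j&\text{on }D_j,\ j\in\Lambda,\\ M\mathbf 1&\text{elsewhere.}\end{cases}$$
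Then $F\in C^{R-}$. The open set of tolerances consists of all
$$\epsilon=M\mathbf 1+\epsilon'\quad\text{with}\quad\|\epsilon'\|<1,\quad 0<-\nu(\epsilon')<1.$$
Fix such an ε. For a large integer $l$ put
$$\delta=b^{-l},\qquad\eta=\delta^{\,1+\frac{3}{5(K-1)}},\qquad N_l=(c_0\delta)^{-(n+1/2)},$$
where $0<c_0\le1$ is chosen in Step 4. We consider sample sizes $N_l\le N<N_{l+1}$. No constant below depends on $l$.

*Step 2: the dominated region.* Call $z\in\mathbb R^K$ *covered* if there are $j\in\Lambda$ and $\theta\in\mathcal C_j$ with
$$-\sigma_j(z)\le\theta\le z_j.$$
We need two facts about vectors with $\|z\|\le H-1$.

(i) If $F(x)\le z$ for some $x\in Q$, then $z$ is covered.

Indeed, the choice of $M$ forces $x=(s,y)\in D_j$ for some $j\in\Lambda$, and $\Gamma_j(s,y)\le F(x)\le z$. Thus $-\sigma_j(z)\le\varphi_j(y)$ and $\psi_j(y)\le z_j$, and Lemma 4.1(a) applies.

(ii) Eventually, for every covered $z$ there is a sample $x\in S_N$ with $F(x)<z+K\eta\mathbf 1$.

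Let $z$ be covered through $j$ and θ. Let $w$ be the shortest prefix of the word of θ with $b^{-|w|}\le\eta$. Consider the box of all $(s,y)\in D_j$ with
$$\|s-z_{(I_j\cap\Lambda)\setminus\{j\}}\|\le\eta,\qquad y\in Q_w.$$
On this box $F=\Gamma_j$, and $\varphi_j$ and $\psi_j$ are within η of θ by Lemma 4.1(b). The last coordinate of the block therefore exceeds that of $z$ by at most $(|I_j|-1)\eta$, and every other coordinate exceeds that of $z$ by at most η. So every point of the box satisfies the inequality in (ii).

Since $d_j<R$, for large $l$ the volume of the box is at least
$$c\,\eta^{|I_j|-2}\Big(\frac{\eta^{1/R}}{\log(1/\eta)}\Big)^{d_j}\ge\eta^{K-1}=\delta^{K-2/5}\ge\delta^n\ge N^{-n/(n+1/2)}.$$
By Lemma 2.3(a), eventually all these boxes contain samples. This proves (ii).

*Step 3: a point at the tip of a pit.* Given words $w_j$ of length $l$, $j\in\Lambda$, put
$$\alpha_j=[w_j]+h_jb^{-l-1},\qquad\beta_j=[w_j]+b^{-l-1}.$$
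These are the largest value of an infinite word that starts with $w_j0$ and the smallest value of one that starts with $w_j1$. So both lie in $\mathcal C_j$, and the interval $(\alpha_j,\beta_j)$ misses $\mathcal C_j$. Its length exceeds $\delta/(2b)$ and depends only on the block.

Define $z^*$ by $z^*_j=\beta_j$ for $j\in\Lambda$, and by requiring its sum over each block to equal that length. Then $\|z^*\|\le K-1$ and
$$z_j^*=\beta_j,\qquad-\sigma_j(z^*)=\alpha_j\qquad(j\in\Lambda). \tag{7}$$
Hence $z^\circ=z^*-\eta\mathbf 1$ is not covered. Moreover,
$$\nu(z^\circ)=\sum_{j\in\Lambda}\gamma_j[w_j]+o_l,$$
where $o_l$ does not depend on the words and tends to zero.

For large $l$, the number $t=-\nu(\epsilon')-o_l$ lies in $[0,1)$. Decompose each of its first $l$ digits in base $b$ by means of the weights $\gamma_j$. This gives words $w_j$ of length $l$, $j\in\Lambda\cup\{0\}$, such that
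$$t=\gamma_0[w_0]+\sum_{j\in\Lambda}\gamma_j[w_j]+\xi,\qquad0\le\xi<b^{-l}.$$
We use these words to define $z^*$ and $z^\circ$. Since $\gamma_02^{d_0}=b$, Lemma 4.1(c) provides a point $y^\circ\in Q_{w_0}$ with $\gamma_0\tilde\varphi(y^\circ)=\gamma_0[w_0]+\xi$. This means that
$$\nu(z^\circ+\epsilon')=-\gamma_0\tilde\varphi(y^\circ).$$
Let $s^\circ$ consist of the first $K-1$ coordinates of $z^\circ+\epsilon'$. The point $x^\circ=(s^\circ,y^\circ)\in D_0$ has local coordinates of size at most $H-1$, and it satisfies $F(x^\circ)-\epsilon=z^\circ$. By (i), $x^\circ\in P_{Q,\epsilon}$.

*Step 4: archived points near $x^\circ$ lie in a thin box.* Let $x\in Q$ be within distance $c_0\delta$ of $x^\circ$, and put
$$u=F(x)-\epsilon-K\eta\mathbf 1-z^*=F(x)-F(x^\circ)-(K+1)\eta\mathbf 1.$$
Since $F$ is Lipschitz and $\eta=o(\delta)$, we can fix $c_0$ so that $\|u\|\le\delta/(2bK)$ for large $l$.

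Write $x=(s,y)$ in the coordinates of $D_0$. The margin around $Q_{w_0}$ is much larger than δ, so $y$ lies in the cube of level $l-1$ that contains $Q_{w_0}$. By Lemma 4.1(c) and $R\ge3$,
$$|\tilde\varphi(y)-\tilde\varphi(y^\circ)|\le C\delta^22^ll^2\le C\delta^{5/3}l^2\le\delta^{8/5}\le\eta$$
for large $l$. Consequently
$$|\nu(u)|\le C\eta. \tag{8}$$

Suppose that (ii) holds and that $x\in A_N$. Then $z^*+u$ is not covered, since otherwise a sample would $-\epsilon$-dominate $x$. By (7) and the bound on $\|u\|$, the inequality $u_j\ge0$ would cover it through $\theta=\beta_j$. Likewise, $\sigma_j(u)\ge0$ would cover it through $\theta=\alpha_j$. Hence $u_j<0$ and $\sigma_j(u)<0$ for all $j\in\Lambda$, and so the sum of $u$ over each block is negative.

The block sums and the $u_j$, $j\in\Lambda$, are linear coordinates on $\mathbb R^K$. All of them are negative, and $\nu(u)$ is a combination of them with positive coefficients. Thus (8) gives $\|u\|\le C\eta$, and therefore $\|s-s^\circ\|\le C\eta$.

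It follows that every point of $A_N$ within $c_0\delta$ of $x^\circ$ lies in a deterministic box $B_l$ of volume at most
$$C\eta^{K-1}\delta^{d_0}=C\delta^{\,n+3/5}.$$

*Step 5: conclusion.* The probability that $B_l$ contains some $X_i$ with $i<N_{l+1}$ is at most $C\delta^{1/10}$, which is summable in $l$. So eventually no point of $A_N$ is within $c_0\delta$ of $x^\circ$, and
$$E_N\ge c_0\delta=N_l^{-1/(n+1/2)}\ge N^{-1/(n+1/2)}.$$

If $k>K$, put $f_i=f_1$ and take $0<\epsilon_i<\epsilon_1$ for $i>K$. The point $x^\circ$ remains in $P_{Q,\epsilon}$ by (i), and the strict dominations obtained from (ii) persist. The proof is otherwise unchanged. ∎

**Corollary 4.6** Let $r^*(n,k)$ be the least integer $r\ge1$ such that, for every $F\in C^r$ and almost every ε, Algorithm 1 satisfies $E_N=O((\log N/N)^{1/n})$ with probability one. Then:

(a) $r^*(n,1)=n$ and $r^*(n,2)=2n-1$.

(b) $kn-(k-1)^2\le r^*(n,k)\le kn-(k-1)$ for $k\le n$.

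(c) $r^*(n,k)=(1+O(n^{-1/2}))\,n\min\{k,n\}$, uniformly in $k$.

*Proof:* The upper bounds follow from Theorem 3.7. The lower bound in (b) follows from Theorem 4.2 if $k=1$, and otherwise from Theorem 4.5 with $m=1$ and $p_1=k-1$. Part (a) is a special case of (b).

For (c), we may assume $n\ge16$ and $K=\min\{k,n\}\ge2$. Use $m=\lceil K/\sqrt n\rceil$ blocks whose sizes sum to $K$ and differ by at most one. Then $1\le p_i\le\sqrt n$, and Theorem 4.5 gives
$$r^*(n,k)\ge n+1-m+(K-m)(n-\sqrt n)\ge Kn-3K\sqrt n.\qquad∎$$

## 5 Conclusion and Future Work

On a cube and for almost every tolerance, random search with the archiver of [10] converges on all $C^1$ problems with exponent $1/n^2$, and no algorithm using values and gradients can guarantee a better one. The rate suggested by the spacing of the samples is guaranteed only with about $n\min\{k,n\}$ derivatives.

Two questions remain open. For $k\ge3$ we have not determined $r^*(n,k)$ exactly: the bounds in Corollary 4.6(b) differ by $(k-1)(k-2)$. For $k\ge2$ and $n\le r<r^*(n,k)$, we do not know the exact worst-case exponent of Algorithm 1 on the class $C^r$.

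## References

[1] L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford. Sard theorems for Lipschitz functions and applications in optimization. *Israel J. Math.* 212, 2016.

[2] A. Daniilidis, C. H. J. Pang. Continuity of set-valued maps revisited in the light of tame geometry. arXiv:0905.0373, 2009.

[3] S. Ferry. When ε-boundaries are manifolds. *Fund. Math.* 90, 1976.

[4] E. L. Grinberg. On the smoothness hypothesis in Sard's theorem. *Amer. Math. Monthly* 92, 1985.

[5] S. Janson. Maximal spacings in several dimensions. *Ann. Probab.* 15, 1987.

[6] P. Loridan. ε-solutions in vector minimization problems. *J. Optim. Theory Appl.* 43, 1984.

[7] C. Malherbe, N. Vayatis. Global optimization of Lipschitz functions. arXiv:1703.02628, 2017.

[8] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[9] A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48, 1942.

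[10] O. Schütze, C. A. Coello Coello, E.-G. Talbi. Approximating the ε-efficient set of an MOP with stochastic search algorithms. INRIA research report, 2007.

[11] O. Schütze, C. A. Coello Coello, E. Tantar, E.-G. Talbi. Computing a finite size representation of the set of approximate solutions of an MOP. INRIA Research Report 6492, arXiv:0804.0581, 2008.

[12] O. Schütze, C. Hernández, E.-G. Talbi, J.-Q. Sun, Y. Naranjani, F.-R. Xiong. Archivers for the representation of the set of approximate solutions for MOPs. *J. Heuristics* 25, 2019.

[13] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
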